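# Policy Optimization Converges Linearly in Zero-Sum Linear Quadratic Games without a Stability Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider policy optimization in infinite-horizon zero-sum linear quadratic (LQ) games. Existing guarantees require a stable equilibrium closed loop, and their constants depend on its stability margin. We remove this requirement. Assuming only that the game Riccati equation has an admissible solution, we prove a gradient dominance inequality in which the state dimension $d$ replaces the inverse margin. It follows that the natural and Gauss–Newton nested-gradient methods of Zhang, Yang and Başar, run without projection, reach accuracy $\varepsilon$ in $\mathrm{poly}(\kappa)\,d\log(d/\varepsilon)$ iterations. Here $\kappa$ is a condition number that involves no margin. We then remove the inner loop as well. Simultaneous natural gradient descent-ascent, with constant stepsizes that are inverse polynomial in $\kappa$ and $d$, keeps every iterate stabilizing and converges globally at a linear rate. Both results hold even when the limit lies on the boundary of the stabilizing set. Lower bounds show that the nested methods need both the factor $d\log(1/\varepsilon)$ and a polynomial factor in $\kappa$.

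## 1 Introduction

Self-play and adversarial training let two opposing agents improve parametrized policies by gradient steps. Zero-sum LQ games are the basic continuous model of this process. They also describe $\mathcal H_\infty$ state-feedback design, with the disturbance as the maximizing player (Başar and Bernhard, 2008).

Zhang, Yang and Başar (2019) proved the first convergence guarantee for policy optimization in these games. In their nested-gradient methods the minimizer plays a best response, and the maximizer takes a projected plain, natural or Gauss–Newton step. Their main theorem gives an $O(1/t)$ bound on the averaged squared gradient mapping, and a second theorem gives a local linear rate. Both use the condition $Q-(L^*)^\top R^vL^*>0$ on the maximizer's equilibrium gain. Later work removed the projection and weakened this condition to stability of the equilibrium closed-loop matrix $A^*$.

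That remaining hypothesis matters in robust control. As the attenuation level is lowered to its optimal value, the Riccati solution can stay bounded while eigenvalues of $A^*$ reach the unit circle. We call such a game *critical*. Two difficulties arise at and near criticality.

First, the usual gradient dominance inequality contains the equilibrium state correlation matrix, which diverges. Second, the iterates must approach the boundary of the stabilizing set without crossing it. Their margin tends to zero while the stepsizes stay fixed, so perturbation arguments on a compact set of stabilizing gains are unavailable. This is especially delicate when the minimizer only takes gradient steps and lags behind its best response.

We resolve both difficulties in the frequency domain, using the fact that the closed-loop transfer functions have degree at most $d$.

**Related Work.** Fazel et al. (2018) proved global linear convergence for the single-player problem. For games, Bu, Ratliff and Mesbahi (2019) gave projection-free nested methods, assuming a stabilizing equilibrium. They obtain a global sublinear rate for natural gradient steps and a quadratic rate for quasi-Newton steps. They also allow semidefinite $Q$ and indefinite value matrices, which we do not. Zhang, Hu and Başar (2021) proved global sublinear and local linear or superlinear rates with the minimizer in the outer loop. Cui, Başar and Jiang (2022) proved a global linear rate for dual-loop policy iteration. These last two papers require an attenuation level strictly above the optimal one. Wu et al. (2025) obtained last-iterate linear convergence over a finite horizon.

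The closest single-loop result is by Lee (2026), who couples gradient steps with a damped value recursion. That method needs no stabilizing initialization, but its convergence theorem assumes $\rho(A^*)<1$ and has unquantified constants. Thömmes et al. (2026) study loss of stability along gradient flows in general-sum games with nonnegative costs.

Critical equations have a long history in numerical analysis. For single-player Riccati equations, Guo and Lancaster (1998) and Guo (1998) analyze the asymptotic rate of Newton's method when the boundary eigenvalues are semisimple. Doubling algorithms also treat critical equations (Huang and Lin, 2009), but they are not policy updates. Our bounds are global and non-asymptotic, and they allow any Jordan structure. They concern the game Riccati map, which is in general neither convex nor concave.

**Contribution.** We prove three results.

1. The natural and Gauss–Newton nested methods converge globally and linearly, with no projection and no stability assumption on $A^*$ (Theorem 5.1).
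2. The same holds for simultaneous natural gradient descent-ascent, which Zhang, Yang and Başar tested only numerically. Neither the stepsizes nor the rate involve a margin (Theorem 5.2).
3. For the nested methods, the linear dependence on $d$ is sharp and a polynomial dependence on $\kappa$ is necessary (Theorem 5.3).

To our knowledge, these are the first convergence rates for policy gradient methods that cover critical games. The plain gradient cannot be included: §7 gives a critical game in which it loses stability for every constant stepsize.

**Notation.** We write $|x|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The conjugate transpose is $\dagger$. Symmetric matrices carry the semidefinite order, and $|x|_M^2=x^\dagger Mx$ even for indefinite $M$. Real quadratic forms are extended to complex vectors as Hermitian forms. The symbol $\int$ denotes the average over the circle $|z|=1$. A matrix $\Phi$ is *stable* if its spectral radius satisfies $\rho(\Phi)<1$. For stable $\Phi$ we put
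$$
\mathcal L_\Phi(M)=\sum_{k\ge0}(\Phi^\top)^kM\Phi^k,\qquad G_\Phi(z)=(I-z\Phi)^{-1},\qquad \|Y\|_\Phi=\max_{|z|=1}\|YG_\Phi(z)\|.
$$

## 2 Background

The state $x_k\in\mathbb R^d$ follows $x_{k+1}=Ax_k+Bu_k+Cv_k$. Player $u$ minimizes and player $v$ maximizes the sum of the stage costs
$$
c(x,u,v)=|x|_Q^2+|u|_{R^u}^2-|v|_{R^v}^2,\qquad Q,R^u,R^v>0.
$$
For symmetric $X$ define
$$
q_X(x,u,v)=c(x,u,v)+|Ax+Bu+Cv|_X^2-|x|_X^2.
$$
For $X>0$ define
$$
H_X=R^u+B^\top XB,\qquad W_X=R^v-C^\top\big(X^{-1}+B(R^u)^{-1}B^\top\big)^{-1}C,
$$
$$
S_X=X^{-1}+B(R^u)^{-1}B^\top-C(R^v)^{-1}C^\top .
$$
We call $X>0$ *admissible* if $W_X>0$. By a Schur complement, this is equivalent to $S_X>0$.

Let $M_X$ be the $(u,v)$ block of $q_X$. The Schur complement of $H_X$ in $M_X$ is $-W_X$. So for admissible $X$, the form $q_X(x,\cdot,\cdot)$ has a unique stationary point $(-K_Xx,-L_Xx)$, where $\binom{K_X}{L_X}=M_X^{-1}[B\ \ C]^\top XA$. With $A_X=A-BK_X-CL_X$, stationarity reads
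$$
K_X=(R^u)^{-1}B^\top XA_X,\qquad L_X=-(R^v)^{-1}C^\top XA_X,\qquad XA_X=S_X^{-1}A. \tag{2.1}
$$
The Riccati map and its residual are
$$
\mathcal T(X)=Q+A^\top S_X^{-1}A,\qquad \mathcal R_X=\mathcal T(X)-X.
$$
Completing squares gives
$$
q_X(x,u,v)=|x|_{\mathcal R_X}^2+\big|u+K_Xx+H_X^{-1}B^\top XC(v+L_Xx)\big|_{H_X}^2-|v+L_Xx|_{W_X}^2. \tag{2.2}
$$
If $0<X\le X'$ and $X'$ is admissible, then $W_X\ge W_{X'}$ and $\mathcal T(X)\le\mathcal T(X')$.

**Assumption 2.1.** The generalized algebraic Riccati equation $X=\mathcal T(X)$ has an admissible solution.

This assumption is in force throughout. Since $W_X\ge R^v-C^\top XC$, it follows from part i) of Assumption 2.1 of Zhang, Yang and Başar (2019). We do not use their part ii). The next lemma is proved in §A.1.

**Lemma 2.2.** There is a smallest admissible solution $P^*$. Write $K^*,L^*,A^*$ for $K_{P^*},L_{P^*},A_{P^*}$.

i) We have $\rho(A^*)\le1$, and no other admissible solution has this property.

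ii) If $R^v-C^\top P^*C>0$, the policy $u=-K^*x$ keeps every partial sum of the costs at most $|x_0|_{P^*}^2$, for every sequence $v$. Against $v=-L^*x$, every stabilizing gain $K$ has cost at least $|x_0|^2_{P^*}$.

In the setting of ii), if $\rho(A^*)<1$ then $(K^*,L^*)$ is a Nash equilibrium among stabilizing pairs. This includes the case $Q-(L^*)^\top R^vL^*>0$, where $P^*-(A^*)^\top P^*A^*>0$. If $\rho(A^*)=1$, the game is critical. Then $K^*$ still guarantees $P^*$, and our algorithms produce gains $L_t$ that guarantee $P^*-\varepsilon I$ against all stabilizing replies.

Let $\kappa\ge2$ be any upper bound on the spectral norms of
$$
A,\quad B,\quad C,\quad Q^{-1},\quad R^u,\quad (R^u)^{-1},\quad R^v,\quad P^*,\quad W_{P^*}^{-1}.
$$
It also bounds $\|Q\|$ and $\|(R^v)^{-1}\|$, because $Q\le P^*$ and $W_{P^*}\le R^v$. A *constant* means a number $j\kappa^j$, where $j$ is an absolute positive integer. We write $f\lesssim g$ if $f\le\Gamma g$ for some constant $\Gamma$. Constants depend on no dimension and no margin. Finally, set
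$$
h=\min\{d,\|\Sigma^*\|\},\qquad \Sigma^*=\sum_{k\ge0}(A^*)^k\big((A^*)^\top\big)^k,
$$
with $h=d$ for critical games.

## 3 Policy Gradient and Landscape

The players use $u=-Kx$ and $v=-Lx$. The pair $(K,L)$ is *stabilizing* if $\Phi=A-BK-CL$ is stable. Its value matrix and cost are
$$
P_{K,L}=\mathcal L_\Phi(Q+K^\top R^uK-L^\top R^vL),\qquad \mathcal C(K,L)=\operatorname{tr}(\Sigma_0P_{K,L}),
$$
where $\Sigma_0=\mathbb E\,x_0x_0^\top>0$. For any pair and any symmetric $X$, put
$$
E^X=R^uK-B^\top X\Phi,\qquad F^X=-R^vL-C^\top X\Phi .
$$
We omit the superscript when $X=P_{K,L}$. The gradients are $\nabla_K\mathcal C=2E\Sigma_{K,L}$ and $\nabla_L\mathcal C=2F\Sigma_{K,L}$, where $\Sigma_{K,L}=\sum_k\Phi^k\Sigma_0(\Phi^\top)^k$ (Zhang, Yang and Başar, 2019). Thus $2E$ and $2F$ are the natural gradients, and they do not depend on $\Sigma_0$.

We use two identities repeatedly. With $\tilde u=u+Kx$ and $\tilde v=v+Lx$, direct expansion gives
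$$
\begin{aligned}
q_X(x,u,v)={}&q_X(x,-Kx,-Lx)-2\tilde u^\top E^Xx-2\tilde v^\top F^Xx\\
&+|\tilde u|_{R^u}^2-|\tilde v|_{R^v}^2+|B\tilde u+C\tilde v|_X^2.
\end{aligned}\tag{3.1}
$$
The first term on the right vanishes for $X=P_{K,L}$. For a stabilizing pair, telescoping gives the cost difference identity
$$
P_{K,L}-X=\mathcal L_\Phi(M),\qquad\text{where } |x|_M^2=q_X(x,-Kx,-Lx). \tag{3.2}
$$

The *best response* $K(L)$, when it exists, is the gain that minimizes $P_{K,L}$ in the semidefinite order among stabilizing pairs. It satisfies $E=0$.

Let $\mathcal X=\{X:(8\kappa)^{-1}I\le X\le P^*\}$. Our landscape result, proved in §6.2, is the following.

**Proposition 3.1 (Gradient Dominance without a Margin).** Let $X\in\mathcal X$ satisfy $\mathcal R_X\ge0$. For every stable $\Phi$,
$$
\operatorname{tr}(P^*-X)\lesssim h\,\operatorname{tr}\mathcal L_\Phi\big(\mathcal R_X+(A_X-\Phi)^\top(A_X-\Phi)\big).
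$$

To interpret it, take $\Sigma_0=I$, $X=P_{K(L),L}\in\mathcal X$ and $\Phi=A-BK(L)-CL$. By Lemma 6.2 below, the proposition then gives
$$
\operatorname{tr}P^*-\mathcal C(K(L),L)\lesssim h\operatorname{tr}\big(F\Sigma_{K(L),L}F^\top\big).
$$
This is a Polyak–Łojasiewicz inequality in the natural metric, with modulus at most $\mathrm{poly}(\kappa)\,d$.

## 4 Policy Optimization Algorithms

Write $P_t,E_t,F_t,\Phi_t$ for the quantities of the pair $(K_t,L_t)$. We absorb the factor 2 of the gradients into the stepsizes.

The nested methods set $K_t=K(L_t)$ and use one of the following updates.

**Natural Nested-Gradient:**
$$
L_{t+1}=L_t+\eta F_t,\qquad 0<\eta\le1/\|R^v\|. \tag{4.1}
$$

**Gauss–Newton Nested-Gradient:**
$$
L_{t+1}=L_t+\eta W_{P_t}^{-1}F_t,\qquad 0<\eta\le1. \tag{4.2}
$$

These are the updates of Zhang, Yang and Başar with the projection deleted. As in their theorem, the best response is exact. Near criticality the inner problem is itself nearly critical, so a count of outer steps does not settle the total cost. We therefore also analyze a method with one policy evaluation per iteration.

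**Natural Gradient Descent-Ascent:**
$$
K_{t+1}=K_t-\alpha E_t,\qquad L_{t+1}=L_t+\eta F_t. \tag{4.3}
$$

## 5 Convergence Results

**Theorem 5.1 (Global Linear Rate of the Nested Updates).** There is a constant $\Gamma$ with the following property. Suppose $Q-L_0^\top R^vL_0\ge\kappa^{-1}I$, and run (4.1) or (4.2). Then for every $t\ge0$:

i) $K(L_t)$ exists, $(K_t,L_t)$ is stabilizing, and $P_t\le P_{t+1}\le P^*$;

ii) $\operatorname{tr}(P^*-P_{t+1})\le\big(1-\frac{\eta}{\Gamma h}\big)\operatorname{tr}(P^*-P_t)$;

iii) $\|K_t-K^*\|^2+\|L_t-L^*\|^2\le\Gamma\|P^*-P_t\|$.

The choice $L_0=0$ is always allowed. With the largest stepsizes, accuracy $\varepsilon$ takes $\mathrm{poly}(\kappa)\,h\log(d/\varepsilon)$ iterations. The contraction factor is dimension-free when $\|\Sigma^*\|$ is bounded, and it stops deteriorating once $\|\Sigma^*\|$ exceeds $d$. The proof is in §6.3.

**Theorem 5.2 (Global Linear Rate of the Simultaneous Update).** There is a constant $\Gamma$ with the following property. Let $(K_0,L_0)$ be stabilizing, with $Q-L_0^\top R^vL_0\ge\kappa^{-1}I$ and $\|P_0\|\le\kappa$. Run (4.3) with
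$$
0<\alpha\le\frac1\Gamma,\qquad 0<\eta\le\frac{\alpha}{\Gamma d^6}.
$$
Then every pair $(K_t,L_t)$ is stabilizing, and
$$
\|P_t-P^*\|+\|K_t-K^*\|^2+\|L_t-L^*\|^2\le\frac{\Gamma d}{\eta}\Big(1-\frac{\eta}{\Gamma h}\Big)^t.
$$
The same bound holds for $\|P^*-P_{K(L_t),L_t}\|$.

Every stabilizing pair with $Q-L_0^\top R^vL_0>0$ qualifies after enlarging $\kappa$. In particular, $K_0$ need not be a best response or satisfy an $\mathcal H_\infty$ constraint. With the largest stepsizes, accuracy $\varepsilon$ takes $\mathrm{poly}(\kappa)\,d^6h\log(d/\varepsilon)$ policy evaluations in total. The proof is in §6.4.

**Theorem 5.3 (Lower Bounds).** Let $L_0=0$. The games below satisfy $R^v-C^\top P^*C>0$.

i) For every $d$ there is a game with $\kappa=4$ such that, for $0<\varepsilon\le1/200$, the condition $\|L_t-L^*\|\le\varepsilon$ forces
$$
t\ge\frac d{3\eta}\log\frac1{200\varepsilon}\quad\text{under (4.1)},\qquad t\ge\frac d3\log\frac1{200\varepsilon}\quad\text{under (4.2)}.
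$$
The first bound also holds for (4.3) with $K_0=0$ and $\eta\le1/2$.

ii) For every $\kappa\ge2$ there is a game with $d=1$ in which, under (4.1) or (4.2), $P_t\ge P^*/2$ forces $t+1\ge\sqrt\kappa/4$.

By part i), the exponent $\eta t/d$ in Theorems 5.1 and 5.2 has the right order for the natural updates, and (4.2) with $\eta=1$ is also analyzed sharply. Part ii) shows that the contraction factor cannot depend on the dimension alone. Its example has two players of almost equal strength. The proof is in §6.5.

## 6 Proofs of Main Results

### 6.1 Auxiliary Lemmas

For $X\in\mathcal X$, the matrices $X,H_X,W_X,S_X,M_X,\mathcal T(X)$ and their inverses have norm $\lesssim1$. This follows from $W_X\ge W_{P^*}$, the bounds $Q\le\mathcal T(X)\le P^*$, and the block inversion and Woodbury formulas. Hence $K_X,L_X,A_X$ have norm $\lesssim1$, and
$$
\|K_X-K^*\|+\|L_X-L^*\|\lesssim\|P^*-X\|. \tag{6.1}
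$$

The norm $\|Y\|_\Phi$ is the least number such that $|Yx|\le\|Y\|_\Phi|(I-z\Phi)x|$ for all $x\in\mathbb C^d$ and $|z|=1$. We use four elementary facts.

- **(N1)** $\|Y\|\le\|Y\|_\Phi$ and $\|Y\Phi\|_\Phi\le2\|Y\|_\Phi$. These follow from the maximum principle and $z\Phi G_\Phi=G_\Phi-I$.
- **(N2)** If $\omega=\|\Phi'-\Phi\|_\Phi\le1/2$, then $\Phi'$ is stable and $\|Y\|_{\Phi'}\le(1+2\omega)\|Y\|_\Phi$. Indeed, $I-z\Phi'=(I-z(\Phi'-\Phi)G_\Phi)(I-z\Phi)$ on the closed disc.
- **(N3)** By Parseval's identity, $\operatorname{tr}\mathcal L_\Phi(Y^\top Y)=\int\|YG_\Phi\|_F^2$. If $x_{k+1}=\Phi x_k+w_k$, the sequences $Y\Phi^kx_0$ and $Yx_k-Y\Phi^kx_0$ have $\ell^2$ norms at most $\|Y\|_\Phi|x_0|$ and $\|Y\|_\Phi\|w\|_{\ell^2}$, respectively.
- **(N4)** If $y=(I-z\Phi)x$ with $|z|=1$, then $|x|_V^2-|\Phi x|_V^2=2\operatorname{Re}y^\dagger Vx-|y|_V^2$ for symmetric $V$.

The first two lemmas are monotonicity arguments of the kind used by Lanzon et al. (2008) and Bu, Ratliff and Mesbahi (2019). We arrange them so that the Riccati solution need not be stabilizing.

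Let $\bar P$ be any admissible solution. Given $L$, put
$$
\tilde K=H_{\bar P}^{-1}B^\top\bar P(A-CL),\qquad \tilde\Phi=A-B\tilde K-CL.
$$
The action $-\tilde Kx$ minimizes $q_{\bar P}(x,\cdot,-Lx)$. So (2.2) gives, for every symmetric $X$,
$$
|x|_{\bar P-X}^2-|\tilde\Phi x|_{\bar P-X}^2=q_X(x,-\tilde Kx,-Lx)+|(L-L_{\bar P})x|_{W_{\bar P}}^2. \tag{6.2}
$$

**Lemma 6.1 (Comparison).** Let $0<X\le\bar P$, and suppose $q_X(x,u,-Lx)\ge0$ for all $(x,u)$. Suppose also that, for some stable $\Phi$, equality implies $Ax+Bu-CLx=\Phi x$. Then $\tilde\Phi$ is stable, $K(L)$ exists, and
$$
X\le P_{K(L),L}\le P_{\tilde K,L}\le\bar P.
$$

*Proof.* Suppose $\tilde\Phi x=\lambda x$ with $x\ne0$ and $|\lambda|\ge1$. The left side of (6.2) is nonpositive, so $q_X(x,-\tilde Kx,-Lx)=0$. Then $\Phi x=\tilde\Phi x=\lambda x$, a contradiction. Thus $\tilde\Phi$ is stable.

Write $q_X(x,u,-Lx)=|x|_{Q'}^2+|u+K'x|_{H_X}^2$ with $Q'\ge0$, and put $A'=A-BK'-CL$. The pair $(A',B)$ is stabilizable, since $\tilde\Phi$ is stable. The pair $(Q',A')$ is detectable, since $Q'x=0$ implies $A'x=\Phi x$. Under these two conditions, the regulator problem with this stage cost has a unique gain that is optimal for all initial states, and that gain is stabilizing (Lancaster and Rodman, 1995). By (3.2) it is $K(L)$, and $P_{K(L),L}\ge X$. Finally, $q_{\bar P}(x,-\tilde Kx,-Lx)\le0$ and (3.2) give $P_{\tilde K,L}\le\bar P$. ∎

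The equality condition holds with $\Phi=0$ whenever $q_X(x,u,-Lx)$ is positive definite in $(x,u)$.

**Lemma 6.2 (One Nested Step).** Let $K=K(L)$ and $P=P_{K,L}$, with $0<P\le\bar P$. Put $H=H_P$, $W=W_P$ and $\tilde C=C-BH^{-1}B^\top PC$. Then
$$
\mathcal R_P=F^\top W^{-1}F,\qquad A_P=\Phi-\tilde CW^{-1}F,
$$
$$
L_P=L+W^{-1}F,\qquad K_P=K-H^{-1}B^\top PCW^{-1}F.
$$
Let $L'=L+NF$ with $0<N\le W^{-1}$. Then $K(L')$ exists, and $P'=P_{K(L'),L'}\le\bar P$. For some matrix $U$, the new closed loop $\Phi'$ satisfies
$$
\Phi'=\Phi+BU-\tilde CNF,\qquad P'-P\ge\mathcal L_{\Phi'}(U^\top HU+F^\top NF).
$$

*Proof.* Put $\hat u=\tilde u+H^{-1}B^\top PC\tilde v$. Since $E=0$, identity (3.1) becomes
$$
q_P=|\hat u|_H^2-2\tilde v^\top Fx-|\tilde v|_W^2,
$$
and the next state is $\Phi x+B\hat u+\tilde C\tilde v$. The stationary point is $\hat u=0$, $\tilde v=-W^{-1}Fx$. This gives the first four formulas.

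For $v=-L'x$ we have $\tilde v=-NFx$. Since $NWN\le N$,
$$
q_P(x,u,-L'x)\ge|\hat u|_H^2+|Fx|_N^2.
$$
If the right side vanishes, the next state is $\Phi x$. So Lemma 6.1 applies to $P$ and $L'$. Let $Ux$ be the value of $\hat u$ at $u=-K(L')x$, and use (3.2). ∎

Next we pass to inverse value matrices. For admissible $X$ define
$$
Z_X=S_X+AQ^{-1}A^\top,\qquad \hat A_X=Z_X^{-1}AQ^{-1},
$$
$$
\bar A_X=X^{-1}\hat A_XX,\qquad \varrho_X=X^{-1}-\mathcal T(X)^{-1}.
$$
We have $AQ^{-1}\mathcal T(X)=Z_XS_X^{-1}A$. By (2.1), it follows that $\hat A_X=XA_X\mathcal T(X)^{-1}$, and so
$$
\bar A_X=A_X-A_X\mathcal T(X)^{-1}\mathcal R_X. \tag{6.3}
$$
Write $Z_*$ and $\hat A_*=P^*A^*(P^*)^{-1}$ for the matrices at $X=P^*$. In the variable $Z$, the game equation has the form $Z+Y^\top Z^{-1}Y=\text{const}$. The link between such equations and spectral factorization is due to Engwerda, Ran and Rijkeboer (1993). We need a version with a residual.

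**Lemma 6.3 (Factorization).** For $|z|=1$, the matrix
$$
\Psi(z)=(I-z\hat A_X)^\dagger Z_X(I-z\hat A_X)-\varrho_X \tag{6.4}
$$
does not depend on the admissible matrix $X$. If $X\in\mathcal X$ and $\mathcal R_X\ge0$, then $X\varrho_XX\le\mathcal R_X\lesssim X\varrho_XX$, and
$$
|\mathcal R_X^{1/2}x|+|(P^*-X)x|\lesssim|(I-z\bar A_X)x|. \tag{6.5}
$$

*Proof.* The Woodbury formula gives
$$
\mathcal T(X)^{-1}=Q^{-1}-Q^{-1}A^\top Z_X^{-1}AQ^{-1}. \tag{6.6}
$$
So the right side of (6.4) equals $(Z_X-X^{-1})+Q^{-1}-zAQ^{-1}-\bar zQ^{-1}A^\top$, which is independent of $X$. The two-sided bound follows from
$$
X\varrho_XX=\mathcal R_X^{1/2}\big(I+\mathcal R_X^{1/2}X^{-1}\mathcal R_X^{1/2}\big)^{-1}\mathcal R_X^{1/2}.
$$

Compare (6.4) at $X$ and at $P^*$, where $\varrho_{P^*}=0$. For every $\xi$,
$$
|\xi|_{\varrho_X}^2+|(I-z\hat A_*)\xi|_{Z_*}^2=|(I-z\hat A_X)\xi|_{Z_X}^2.
$$
Take $\xi=Xx$. The right side is $\lesssim|(I-z\bar A_X)x|^2$, which bounds the first term of (6.5). For the second, use the same equality together with
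$$
(P^*)^{-1}(P^*-X)x=(Z_X-Z_*)\xi=Z_X(I-z\hat A_X)\xi-Z_*(I-z\hat A_*)\xi.\qquad∎
$$

The degree of the transfer functions enters through the next two lemmas, proved in §A.2 and §A.3. The first will bound an entropy integral, in the sense of Mustafa and Glover (1990), by an $\mathcal H_2$ norm. The second is the Hankel argument of Boyd and Doyle (1987).

**Lemma 6.4 (Entropy Bound).** Let $|\mu_j|,|\nu_j|\le1$ and $\chi\ge0$. Suppose that
$$
r(z)=e^{-\chi}\prod_{j=1}^d\frac{|1-\mu_jz|^2}{|1-\nu_jz|^2}\le1
$$
almost everywhere on the circle. Then $\int(1-r)\ge\chi/(1+\pi^2d+\chi)$.

**Lemma 6.5 (Hankel Bound).** Let $\Phi_1,\Phi$ be stable $d\times d$ matrices, and let $D-\Phi_1^\top D\Phi=M$. Then
$$
\|D\|_\Phi\le2d\max_{|z|=1}\|G_{\Phi_1}(z)^\dagger MG_\Phi(z)\|.
$$

### 6.2 Proof of Proposition 3.1

Drop the subscript $X$ from $Z,\hat A,\bar A,\varrho,\mathcal R$. Let $g=\operatorname{tr}(P^*-X)\le\kappa d$, and let $\mathcal I$ be the trace on the right side of the proposition. Put $\Xi=Z-Z_*=X^{-1}-(P^*)^{-1}$. Since
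$$
\Xi=(P^*)^{-1}(P^*-X)(P^*)^{-1}+\Xi X\Xi,
$$
we have $g\lesssim\operatorname{tr}\Xi$.

**The bound with $d$.** For all but finitely many $z$ on the circle, define
$$
Y(z)=\varrho^{1/2}(I-z\hat A)^{-1}Z^{-1/2},\qquad r(z)=\det(I-Y^\dagger Y).
$$
By (6.4) at $X$ and at $P^*$, we have $0\le I-Y^\dagger Y\le I$ and
$$
r(z)=\frac{\det Z_*\,|\det(I-zA^*)|^2}{\det Z\,|\det(I-z\hat A)|^2}.
$$
In particular $0\le1-r\le\|Y\|_F^2$.

The eigenvalues of $A^*$ lie in the closed disc. For any eigenvalue $\lambda$ of $\hat A$ outside it, write $|1-\lambda z|=|\lambda|\,|1-z/\bar\lambda|$. Then $r$ has the form required by Lemma 6.4, with
$$
\chi\ge\log\det Z-\log\det Z_*\ge\operatorname{tr}(Z^{-1}\Xi)\gtrsim g.
$$
The lower bound in that lemma increases with $\chi$, and $g\le\kappa d$. Hence
$$
g\lesssim d\int\|Y\|_F^2\lesssim d\int\|\mathcal R^{1/2}\bar G\|_F^2,\qquad \bar G=(I-z\bar A)^{-1}.
$$
The second inequality uses $\hat A=X\bar AX^{-1}$ and $X\varrho X\le\mathcal R$.

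By (6.5), $\|\mathcal R^{1/2}\bar G\|\lesssim1$. The resolvent identity $\bar G=G_\Phi+z\bar G(\bar A-\Phi)G_\Phi$ and (6.3) therefore give
$$
\|\mathcal R^{1/2}\bar G\|_F\lesssim\|\mathcal R^{1/2}G_\Phi\|_F+\|(A_X-\Phi)G_\Phi\|_F.
$$
Square, integrate and use (N3) to obtain $g\lesssim d\,\mathcal I$.

**The bound with $\|\Sigma^*\|$.** Suppose $A^*$ is stable. Subtracting (6.6) at $P^*$ from (6.6) at $X$ gives
$$
\Xi=\varrho+\hat A_*^\top(\Xi-\Xi Z^{-1}\Xi)\hat A_*\le\varrho+\hat A_*^\top\Xi\hat A_*.
$$
Thus $\Xi\le\mathcal L_{\hat A_*}(\varrho)$, and $g\lesssim\|\Sigma^*\|\operatorname{tr}\mathcal R\le\|\Sigma^*\|\,\mathcal I$. ∎

### 6.3 Proof of Theorem 5.1

From now on $\bar P=P^*$. For $X=(2\kappa)^{-1}I$, the form $q_X(x,u,-L_0x)$ is positive definite. By Lemma 6.1, $K(L_0)$ exists and $P_0\le P^*$. Also $P_0\ge Q-L_0^\top R^vL_0\ge\kappa^{-1}I$.

Both updates have the form $L_{t+1}=L_t+NF_t$ with $(\eta/\kappa)I\le N\le W_{P_t}^{-1}$. Lemma 6.2 gives i) by induction, and it shows that $P_t\in\mathcal X$ and $\mathcal R_{P_t}\ge0$. It also gives
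$$
A_{P_t}-\Phi_{t+1}=-BU-\tilde C(W_{P_t}^{-1}-N)F_t.
$$
Apply Proposition 3.1 with $X=P_t$ and with the next closed loop, $\Phi=\Phi_{t+1}$. Since $\eta\le\kappa$, this yields
$$
\operatorname{tr}(P^*-P_t)\lesssim h\operatorname{tr}\mathcal L_{\Phi_{t+1}}(U^\top U+F_t^\top F_t)\lesssim\frac h\eta\operatorname{tr}(P_{t+1}-P_t),
$$
which is ii).

Finally, $F_t^\top W_{P_t}^{-1}F_t=\mathcal T(P_t)-P_t\le P^*-P_t$. The formulas for $K_{P_t}$ and $L_{P_t}$ in Lemma 6.2, together with (6.1), give iii). ∎

### 6.4 Proof of Theorem 5.2

Under (4.3) the matrices $P_t$ need not be monotone. We instead follow a corrected running average $X_t$, which is monotone and appears only in the analysis. Averaging past linearizations in this way is in the spirit of dual averaging (Nesterov, 2009) and policy mirror descent (Lan, 2023). We measure the minimizer's lag by $\|E_t\|_{\Phi_t}$, a norm that adapts to the current margin at each frequency.

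Set
$$
b=9\kappa^3,\qquad \beta=b\eta,\qquad a=\beta/\alpha,\qquad \theta=\frac1{\Gamma_1d}\le\frac1{4\kappa^2}.
$$
The constant $\Gamma_1$ is fixed first. The constant $\Gamma$ of the theorem is then taken large enough in terms of $\Gamma_1$ and $\kappa$. In particular, $\alpha\le1$, $\beta\le1/2$ and $a\le1/(32\kappa^3)$. Constants hidden in $\lesssim$ depend on neither choice.

Call $(X,K,L)$ *certified* if:

- $X\in\mathcal X$;
- $\Phi=A-BK-CL$ is stable and $\|E\|_\Phi\le\theta$;
- the following form is positive definite:
$$
\Theta(x,u,v)=q_X(x,u,v)-a|u+Kx|^2+b|v+Lx|^2. \tag{6.7}
$$

We derive bounds for certified triples, show that (4.3) preserves certification, and then show that certification is reached.

**Lemma 6.6 (Bounds for Certified Triples).** Let $\Gamma_1$ be large enough. Let $(X,K,L)$ be certified, and put $P=P_{K,L}$ and $D=P-X$. Then:

i) $D\ge0$, $\operatorname{tr}(P^*-X)\lesssim h\operatorname{tr}D$, and $\|K-K_X\|^2+\|L-L_X\|^2\lesssim\|D\|$;

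ii) $P\le2\kappa I$;

iii) $\mathcal L_\Phi(E^\top E)\lesssim D$;

iv) $\|F\|_\Phi\lesssim d^2$.

*Proof.* By (6.7), $q_X(x,u,-Lx)$ is positive definite in $(x,u)$. So $\mathcal R_X\ge0$ by (2.2), and Lemma 6.1 applies. For any gain $K'$, define $T_{K'}\ge0$ by $|T_{K'}x|^2=q_X(x,-K'x,-Lx)$.

Expand the nonnegative form $q_X+b|v+Lx|^2$ around $(K',L)$ using (3.1). Its $x$ block is $T_{K'}^2$, its off-diagonal block is $-Y$ with $Y=\binom{E^X}{F^X}$, and its remaining block has norm $\lesssim1$. Hence $|Yx|\lesssim|T_{K'}x|$. Stationarity of $q_X$ gives
$$
\binom{K'-K_X}{L-L_X}=M_X^{-1}Y,\qquad \mathcal R_X=T_{K'}^2-Y^\top M_X^{-1}Y.
$$
Therefore
$$
|F^Xx|+|(K'-K_X)x|+|(L-L_X)x|+|\mathcal R_X^{1/2}x|\lesssim|T_{K'}x|. \tag{6.8}
$$
Put $T=T_K$, $\tilde T=T_{\tilde K}$ and $\Delta=\tilde K-K$.

*i)* By (3.2), $D=\mathcal L_\Phi(T^2)\ge T^2$. Now use (6.8) with $K'=K$, and Proposition 3.1.

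*ii)* Follow the trajectory of $(\tilde K,L)$, on which $\tilde u_k=-\Delta x_k$ and $x_{k+1}=\Phi x_k+B\tilde u_k$. By (3.1), (3.2) and (N3),
$$
|x_0|_{P-P_{\tilde K,L}}^2\le2\theta\|\tilde u\|_{\ell^2}\big(|x_0|+\kappa\|\tilde u\|_{\ell^2}\big)-\kappa^{-1}\|\tilde u\|_{\ell^2}^2\le2\kappa\theta^2|x_0|^2.
$$
Since $P_{\tilde K,L}\le P^*$, the claim follows.

*iii)* Let $\mathcal E=\sum_k|E\Phi^kx_0|^2$. Apply the inputs $\tilde u_k=sE\Phi^kx_0$ and $\tilde v_k=0$, with $s>0$. The sum of $q_X-q_P$ along this trajectory telescopes to $|x_0|_D^2$, and $q_X\ge0$ on it. By (3.1) and (N3),
$$
|x_0|_D^2\ge-\sum_kq_P\ge\big(2s-(2\theta\kappa+\|H_P\|)s^2\big)\mathcal E.
$$
Take $s=(2\theta\kappa+\|H_P\|)^{-1}$, which is $\gtrsim1$ by ii).

*iv)* Let $m=\|D\|_\Phi$. Since $D-\Phi^\top D\Phi=T^2$ and $D\ge0$, fact (N4) gives
$$
\|T\|_\Phi^2\le2m. \tag{6.9}
$$
We bound $m$ by comparison with $\tilde K$. Fix $x\in\mathbb C^d$ and $|z|=1$, and put $y=(I-z\tilde\Phi)x$. By (6.2) and (N4),
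$$
|\tilde Tx|^2\le2|y|\,|(P^*-X)x|.
$$
By (6.5), (6.3) and (6.8) with $K'=\tilde K$, we have $|(P^*-X)x|\lesssim|y|+|\tilde Tx|$. Together these give
$$
\|\tilde T\|_{\tilde\Phi}\lesssim1. \tag{6.10}
$$

Next, evaluate $q_P(x,-\tilde Kx,-Lx)$ in two ways:
$$
2\operatorname{Re}(\Delta x)^\dagger Ex+|\Delta x|_{H_P}^2=|\tilde Tx|^2+|\tilde\Phi x|_D^2-|x|_D^2.
$$
We have $|(I-z\Phi)x|\le|y|+\kappa|\Delta x|$. So (N1) and (N4) imply
$$
\kappa^{-1}|\Delta x|^2\le2\big(\theta|\Delta x|+m|y|\big)\big(|y|+\kappa|\Delta x|\big)+|\tilde Tx|^2+m|y|^2.
$$
Since $2\theta\kappa\le(2\kappa)^{-1}$, this and (6.10) yield
$$
\|\Delta\|_{\tilde\Phi}\lesssim1+m. \tag{6.11}
$$

Now evaluate the sesquilinear form of $q_X-q_P$ at the two vectors $(x,-\tilde Kx,-Lx)$ and $(x',-Kx',-Lx')$. Its value is $x^\dagger(D-\tilde\Phi^\top D\Phi)x'$. The form of $q_P$ has value $(\Delta x)^\dagger Ex'$, by (3.1). The form of $q_X$ obeys the Cauchy–Schwarz inequality on the subspace $v=-Lx$. Hence
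$$
|x^\dagger(D-\tilde\Phi^\top D\Phi)x'|\le|\tilde Tx|\,|Tx'|+|\Delta x|\,|Ex'|.
$$
Lemma 6.5 and (6.9)–(6.11) now give
$$
m\le2d\big(\|\tilde T\|_{\tilde\Phi}\|T\|_\Phi+\theta\|\Delta\|_{\tilde\Phi}\big)\lesssim d\sqrt m+\frac{1+m}{\Gamma_1}.
$$
For $\Gamma_1$ large enough, this forces $m\lesssim d^2$.

Finally, $F=F^X-C^\top D\Phi$. By (6.8), (6.9) and (N1), $\|F\|_\Phi\lesssim\sqrt m+m\lesssim d^2$. ∎

**Lemma 6.7 (Invariance).** Let $\Gamma_1$, and then $\Gamma$, be large enough. If $(X,K,L)$ is certified, then so is $(X',K-\alpha E,L+\eta F)$ for some $X'$ with
$$
X'-X\ge\tfrac\beta2(P_{K,L}-X).
$$

*Proof.* Primes denote quantities after the step, and $P,D$ are as in Lemma 6.6.

**Stability and lag.** We have $\Phi'-\Phi=\alpha BE-\eta CF$. By Lemma 6.6 iv),
$$
\omega=\|\Phi'-\Phi\|_\Phi\lesssim\alpha\theta+\eta d^2.
$$
Thus $\omega\le1/2$, and $\Phi'$ is stable by (N2). By (3.1) and (3.2), $P'-P=\mathcal L_{\Phi'}(M)$, where
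$$
|x|_M^2=-2\alpha|Ex|^2+2\eta|Fx|^2+\alpha^2|Ex|_{R^u}^2-\eta^2|Fx|_{R^v}^2+|\alpha BEx-\eta CFx|_P^2. \tag{6.12}
$$
The modulus of this expression is $\lesssim\alpha|Ex|^2+\eta|Fx|^2$. As $M$ is symmetric, Lemma 6.5 and (N2) give
$$
\|P'-P\|_{\Phi'}\lesssim d(\alpha\theta^2+\eta d^4).
$$
The definition of $E$ gives
$$
E'=(I-\alpha H_P)E+\eta B^\top PCF-B^\top(P'-P)\Phi'.
$$
For $\alpha\|H_P\|\le1$ we have $\|I-\alpha H_P\|\le1-\alpha/\kappa$. So (N1) and (N2) imply
$$
\|E'\|_{\Phi'}\le(1-\alpha/\kappa)\theta+\Gamma_2(d\alpha\theta^2+d^5\eta),
$$
with a constant $\Gamma_2$ independent of $\Gamma_1$ and $\Gamma$. Choose $\Gamma_1\ge2\kappa\Gamma_2$ and $\Gamma\ge2\kappa\Gamma_1\Gamma_2$. Each error term is then at most $\alpha\theta/(2\kappa)$, and $\|E'\|_{\Phi'}\le\theta$.

**The new average.** Averaging $X$ with $P$ would leave an error of order $\alpha\beta|Ex|^2$ in (6.7), with the wrong sign. We cancel it with a storage function in the sense of Willems (1972). Define $\Pi$ by
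$$
|x_0|_\Pi^2=\sup_{w\in\ell^2}\sum_{k\ge0}\big(|Ex_k|^2-2\theta^2|w_k|^2\big),\qquad x_{k+1}=\Phi x_k+w_k.
$$
By (N3), the sum is a strongly concave quadratic function of $w$. So the supremum is a quadratic form in $x_0$, and (N3) also gives $0\le\Pi\le2\mathcal L_\Phi(E^\top E)$. Fixing the first input shows that
$$
|x|_\Pi^2-|\Phi x+w|_\Pi^2\ge|Ex|^2-2\theta^2|w|^2\qquad\text{for all }x,w.
$$
Put $\hat P=P-\alpha\Pi$ and take $w=B\tilde u+C\tilde v$. We have $P\ge X\ge2\alpha\theta^2I$, $R^u\ge aI$ and $R^v\le bI$. Hence (3.1) gives
$$
q_{\hat P}\ge a|\tilde u|^2-b|\tilde v|^2-2\tilde u^\top Ex-2\tilde v^\top Fx+\alpha|Ex|^2.
$$

For $s\in[0,1]$ let
$$
X_s=X+s\beta(\hat P-X),\qquad K_s=K-s\alpha E,\qquad L_s=L+s\eta F.
$$
The map $X\mapsto q_X$ is affine, and $\beta=a\alpha=b\eta$. Therefore
$$
\begin{aligned}
q_{X_s}&\ge(1-s\beta)\Theta+a|\tilde u|^2-b|\tilde v|^2-2s\beta\big(\tilde u^\top Ex+\tilde v^\top Fx\big)+s\alpha\beta|Ex|^2\\
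&\ge(1-s\beta)\Theta+a|u+K_sx|^2-b|v+L_sx|^2.
\end{aligned}
$$
So the form (6.7) of $(X_s,K_s,L_s)$ is positive definite for every $s$.

Let $X'=X_1$. Lemma 6.6 iii) gives $\alpha\Pi\le D/2$ for $\Gamma$ large. Hence $X'-X=\beta(D-\alpha\Pi)\ge\beta D/2\ge0$.

It remains to check that $X'\le P^*$. By (6.2), applied to $X_s$ and $L_s$, the inequality $P^*-X_s\ge0$ implies $P^*-X_s>0$. The inequality holds at $s=0$. By continuity it holds on all of $[0,1]$. ∎

**Lemma 6.8 (Initial Phase).** For $\Gamma$ large enough, there is $t_0\le1/\eta$ such that $((8\kappa)^{-1}I,K_{t_0},L_{t_0})$ is certified. Moreover, for $t\le t_0$,
$$
\Phi_t\text{ is stable},\qquad Q_t:=Q-L_t^\top R^vL_t\ge(2\kappa)^{-1}I,\qquad P_t\le2\kappa I. \tag{6.13}
$$

*Proof.* We prove (6.13) by induction for $t\le n=\lfloor1/(\Gamma_3\eta)\rfloor$, where $\Gamma_3$ is a large constant independent of $\Gamma$. It holds at $t=0$.

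Suppose it holds up to time $t<n$. At these times the value matrices are positive definite, $\|K\|^2\le2\kappa^2$, $\|L\|\le\kappa$ and $\|F\|\lesssim1$. Thus $\|L_{t+1}-L_0\|\lesssim n\eta\le1/\Gamma_3$, which gives the bound on $Q_{t+1}$.

For small $\alpha$, the matrix $M$ of (6.12) satisfies $M\le-\alpha E_t^\top E_t+\Gamma_4\eta I$, with a constant $\Gamma_4$ independent of $\Gamma_3$. For small $\eta$, it follows that
$$
P_t-\Phi_{t+1}^\top P_t\Phi_{t+1}=Q_{t+1}+K_{t+1}^\top R^uK_{t+1}-M>0.
$$
So $\Phi_{t+1}$ is stable. Since $\mathcal L_{\Phi_{t+1}}(I)\le2\kappa P_{t+1}$, identity (3.2) gives
$$
P_{t+1}-P_t\le-\alpha E_t^\top E_t+2\kappa\Gamma_4\eta P_{t+1}. \tag{6.14}
$$
If $\Gamma_3\ge4\kappa\Gamma_4$, then $P_{t+1}\le(1-2\kappa\Gamma_4\eta)^{-n}P_0\le2\kappa I$. This completes the induction.

Summing the traces in (6.14) gives $\alpha\sum_{t<n}\|E_t\|_F^2\le2\kappa d$. For $\eta\le1/\Gamma_3$ we have $n\ge1/(2\Gamma_3\eta)$. So some $t_0<n$ satisfies $\|E_{t_0}\|^2\lesssim d\eta/\alpha$. By (6.13) and (N4) with $V=P_{t_0}$, we have $\|I\|_{\Phi_{t_0}}\le8\kappa^2$. Thus
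$$
\|E_{t_0}\|_{\Phi_{t_0}}^2\lesssim\frac1{\Gamma d^5},
$$
and this norm is at most $\theta$ for $\Gamma$ large.

Finally, let $\lambda=(8\kappa)^{-1}$ and omit the index $t_0$. We have $\|R^vL\|^2\le\|R^v\|\|Q\|\le\kappa^2$, so
$$
\begin{aligned}
q_{\lambda I}&\ge3\lambda|x|^2+\kappa^{-1}|u|^2-2\kappa|\tilde v||x|-\kappa|\tilde v|^2\\
&\ge2\lambda|x|^2+\kappa^{-1}|u|^2-(8\kappa^3+\kappa)|\tilde v|^2.
\end{aligned}
$$
Also $a|\tilde u|^2\le(2\kappa)^{-1}|u|^2+\lambda|x|^2$. Hence $\Theta\ge\lambda|x|^2+(2\kappa)^{-1}|u|^2+|\tilde v|^2$. ∎

We now finish the proof of the theorem. By Lemmas 6.7 and 6.8, all iterates are stabilizing, and there are certified triples $(X_t,K_t,L_t)$ for all $t\ge t_0$. Put $D_t=P_t-X_t$ and $g_t=\operatorname{tr}(P^*-X_t)$. By Lemma 6.6 i),
$$
g_t-g_{t+1}\ge\tfrac\beta2\operatorname{tr}D_t\gtrsim\frac\eta h\,g_t.
$$
Since $g_{t_0}\le\kappa d$ and $\eta t_0\le1$, there is a constant $\Gamma_5\ge2$ such that
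$$
g_t\le2\kappa d\Big(1-\frac\eta{\Gamma_5h}\Big)^t.
$$
We also have $\operatorname{tr}D_t\le2g_t/\beta$. By Lemma 6.6 i) and (6.1), the error in the theorem is $\lesssim g_t/\eta$. Lemma 6.1 gives $X_t\le P_{K(L_t),L_t}\le P^*$, which proves the last assertion for $t\ge t_0$.

For $t<t_0$, all these errors are $\lesssim1$, by (6.13) and Lemma 6.1 with $X=(8\kappa)^{-1}I$. At these times $(1-\eta/(\Gamma h))^t\ge1/2$. Enlarging $\Gamma$ completes the proof. ∎

### 6.5 Proof of Theorem 5.3

**Part i).** Let $J$ be the $d\times d$ nilpotent shift, and take
$$
A=\tfrac12\big(I+\tfrac15J\big),\quad B=0,\quad C=I,\quad Q=I-2A^\top A,\quad R^u=1,\quad R^v=2I.
$$
Then $\|A\|\le0.6$, $Q\ge0.28I$, $\mathcal T(I)=I$, $W_I=I$ and $A_I=I+J/5$. By Lemma 2.2 i), $P^*=I$, and $\kappa=4$ is valid. Here $K_t=0$, so (4.3) coincides with (4.1). By Theorem 5.1, each $\Phi_t$ is stable, and $W=W_{P_t}=2I-P_t$ lies between $I$ and $2I$.

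We first limit how fast $I-\Phi_t$ can become singular. Given $\tilde v$, take $x=(I-\Phi_t)^{-1}\tilde v$ and $u=0$. The next state equals $x$, so $q_{P_t}=q_{P^*}\le0$ at this point. By (3.1),
$$
\tilde v^\top F_t(I-\Phi_t)^{-1}\tilde v\ge-\tfrac12|\tilde v|_W^2.
$$
For the update $L_{t+1}=L_t+NF_t$ we have
$$
I-\Phi_{t+1}=N\big(N^{-1}+F_t(I-\Phi_t)^{-1}\big)(I-\Phi_t).
$$
The symmetric part of the middle factor is at least $N^{-1}-W/2$. So one step multiplies $\sigma_{\min}(I-\Phi_t)$ by at least $1-\eta\ge4^{-\eta}$ under (4.1), and by at least $1/4$ under (4.2). Thus
$$
\sigma_{\min}(I-\Phi_t)\ge0.4\cdot4^{-\tau},
$$
where $\tau=\eta t$ and $\tau=t$, respectively.

Now suppose $\|L_t-L^*\|\le\varepsilon$. The matrix $I-\Phi_t=-J/5+(L_t-L^*)$ has trace at most $d\varepsilon$, and $d-1$ of its singular values are at least $1/10$. Every eigenvalue $\lambda$ of $\Phi_t$ satisfies $|1-\lambda|^2\le2(1-\operatorname{Re}\lambda)$. The arithmetic–geometric mean inequality gives $|\det(I-\Phi_t)|\le(2\varepsilon)^{d/2}$. Hence
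$$
\sigma_{\min}(I-\Phi_t)\le0.1\,(200\varepsilon)^{d/2}.
$$
Comparing the two bounds, and using $2\log4<3$, gives $\tau\ge\frac d3\log\frac1{200\varepsilon}$.

**Part ii).** Let $n=\sqrt{2\kappa}$, and take
$$
A=Q=R^u=R^v=1,\qquad C=\frac1n,\qquad B^2=\frac1{n^2}+\frac1{\kappa(\kappa-1)}.
$$
Then $\mathcal T(\kappa)=\kappa$, $A_\kappa=1-1/\kappa$ and $R^v-C^2\kappa=1/2$. So $P^*=\kappa$, and $\kappa$ is a valid condition number.

Put $y_t=-nL_t$. By Lemma 6.2 and (2.1), $y_{t+1}$ is a convex combination of $y_t$ and $P_tA_{P_t}\in[0,P_t]$. Since $y_0=0$ and $P_t$ is nondecreasing, $0\le y_{t+1}\le P_t$.

Against $L_t$, consider the gain with $BK=y_t/n^2+1/n$. Its closed loop is $1-1/n$, and its stage cost coefficient is at most $2+2y_t/n$. The best response does at least as well, so
$$
\Big(1-\frac1{2n}\Big)P_t\le n+y_t.
$$
Using $P_t\le n^2/2$, we get $P_t\le y_t+5n/4$. By induction, $P_t\le5n(t+1)/4$. Thus $P_t\ge n^2/4$ requires $t+1\ge n/5\ge\sqrt\kappa/4$. ∎

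## 7 A Worked Example

A scalar family shows the passage to criticality in closed form. For $0<s\le1$, take
$$
A=s/2,\quad B=0,\quad C=1,\quad Q=1-s^2/2,\quad R^u=1,\quad R^v=2,\quad \Sigma_0=1.
$$
Then $P^*=1$, $L^*=-s/2$ and $A^*=s$. As $s\to1$, the quantity $Q-R^v(L^*)^2=1-s^2$ vanishes and $\Sigma^*=(1-s^2)^{-1}$ diverges. However, $\kappa=2$ and $h=1$ throughout, so our guarantees are the same for every $s$. Also $R^v-C^2P^*=1$ throughout, so this condition alone does not make $(K^*,L^*)$ stabilizing.

At $s=1$, put $\ell=L-L^*$. The stabilizing gains are those with $0<\ell<2$, and
$$
\mathcal C(0,L)=\frac{2-2\ell}{2-\ell},\qquad \nabla_L\mathcal C=-\frac2{(2-\ell)^2},\qquad F=-\frac\ell{2-\ell}.
$$
The plain gradient is at most $-1/2$ on the whole interval. So plain gradient ascent with any constant stepsize leaves the stabilizing set after finitely many steps. The natural update is
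$$
\ell_{t+1}=\ell_t\Big(1-\frac\eta{2-\ell_t}\Big).
$$
Started from $L_0=0$, it remains stabilizing and converges with asymptotic ratio $1-\eta/2$.

## 8 Concluding Remarks

Natural policy gradient methods converge globally and linearly in zero-sum LQ games without projection, without an inner loop, and without a stability margin at the solution. The cost of dropping the margin is a polynomial in the state dimension. For the nested methods, that cost is exactly of order $d$.

We do not know whether the stepsize ratio $d^6$ in Theorem 5.2 can be made independent of $d$. Our analysis also assumes exact gradients and $Q>0$. Sample complexity bounds that remain uniform near criticality are left open.

## A Supplementary Proofs

### A.1 Proof of Lemma 2.2

We use only Lemmas 6.1 and 6.2 and the identity (6.4), none of which relies on $P^*$.

Let $\bar P$ be any admissible solution. Lemma 6.1 with $X=Q/2$ shows that $K(0)$ exists and that $P_{K(0),0}\le\bar P$. Run (4.2) from $L_0=0$ with $\eta=1$. By Lemma 6.2,
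$$
Q\le P_t\le P_{t+1}\le\bar P,\qquad 0\le\mathcal R_{P_t}=F_t^\top W_{P_t}^{-1}F_t\le P_{t+1}-P_t.
$$
So $P_t$ converges to an admissible solution $P^*\le\bar P$. The sequence does not depend on $\bar P$, so $P^*$ is the smallest one. Also $F_t\to0$, and hence $\Phi_t-A_{P_t}\to0$. Thus $A^*$ is a limit of stable matrices, and $\rho(A^*)\le1$.

Let $X$ be an admissible solution with $\rho(A_X)\le1$. Then $\varrho_X=0$ and $\hat A_X$ is similar to $A_X$. Since $\int\log|1-\lambda z|=0$ for $|\lambda|\le1$, identity (6.4) gives $\log\det Z_X=\int\log\det\Psi$. The same holds for $P^*$. So $Z_*\ge Z_X>0$ have equal determinants, which forces $X=P^*$.

For ii), expanding (3.1) around $(K^*,L^*)$ gives
$$
q_{P^*}(x,-K^*x,v)=-|v+L^*x|_{R^v-C^\top P^*C}^2,\qquad q_{P^*}(x,u,-L^*x)=|u+K^*x|_{H_{P^*}}^2.
$$
Sum these along the respective trajectories. In the first case use $P^*>0$, and in the second use $x_k\to0$. ∎

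### A.2 Proof of Lemma 6.4

We may assume $\chi>0$. The proof adapts the classical exponential estimate for conjugate functions (Zygmund, 1959). With principal logarithms, let
$$
f(z)=\chi-2\sum_j\log(1-\mu_jz)+2\sum_j\log(1-\nu_jz).
$$
This function belongs to the Hardy space $H^2$ of the disc, and $f(0)=\chi$. Write $f=\phi+i\psi$. On the circle $\phi=-\log r\ge0$, so $\phi\ge0$ in the disc too. Each logarithm has imaginary part of modulus at most $\pi/2$, so $|\psi|\le2\pi d$.

Let $s=1/(4d)$. The function $e^{-sf}$ is bounded and analytic, and $|s\psi|\le\pi/2$. For $|y|\le\pi/2$ we have $0\le\cos y\le1-4y^2/\pi^2$. The mean value property therefore gives
$$
1-s\chi\le e^{-s\chi}=\int e^{-s\phi}\cos(s\psi)\le1-\frac{4s^2}{\pi^2}\int\psi^2.
$$
Thus $\int\psi^2\le\pi^2d\chi$. The mean value property for $f$ and $f^2$ gives
$$
\int\phi=\chi,\qquad \int\phi^2=\chi^2+\int\psi^2.
$$
Finally, $1-r=1-e^{-\phi}\ge\phi/(1+\phi)$. By the Cauchy–Schwarz inequality,
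$$
\chi^2\le\int\frac\phi{1+\phi}\int\phi(1+\phi)\le\chi(1+\pi^2d+\chi)\int(1-r).\qquad∎
$$

### A.3 Proof of Lemma 6.5

We have $D=\sum_i(\Phi_1^\top)^iM\Phi^i$. Fix unit vectors $p,p'\in\mathbb C^d$, and put $\varphi=p^\dagger G_{\Phi_1}^\dagger MG_\Phi p'$. For $k\ge0$, the $k$-th Fourier coefficient of $\varphi$ is $\varphi_k=p^\dagger D\Phi^kp'$.

Consider finite square sections of the Hankel matrices $(\varphi_{i+j})_{i,j\ge0}$ and $(\varphi_{i+j+1})_{i,j\ge0}$. They factor through $\mathbb C^d$, so their rank is at most $d$. They are submatrices of the operator of multiplication by $\varphi$ in the Fourier basis, so their norm is at most $\max|\varphi|$. Their trace norm is therefore at most $d\max|\varphi|$.

The trace norm bounds the sum of the moduli of the diagonal entries. The two diagonals list the even and the odd coefficients, so
$$
|p^\dagger DG_\Phi(z)p'|\le\sum_{k\ge0}|\varphi_k|\le2d\max|\varphi|.
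$$
Take the supremum over $p$, $p'$ and $z$. ∎
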